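# Aggregating Quantitative Relative Judgments Beyond Convexity: From NP-Hardness to Nearly-Linear Time Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In $\ell_p$ Quantitative Relative Judgment Aggregation (QRJA), $n$ candidates must be given scores that fit $m$ judgments about their pairwise differences. Xu, Zhang, Cheng and Conitzer solved this problem in almost-linear time for $p\ge1$ and showed that it is NP-hard for $p<1$. We extend their algorithmic theorem to every $p>0$, with an approximation ratio that tends to $1$ as $p$ approaches $1$. For constant $p<1$, we obtain the ratio $O((\log n)^{2(1-p)})$ in nearly-linear time and $O((\log n)^{\min\{1/2,\,1-p\}})$ in polynomial time. When $1-p=o(1/\log\log m)$, we obtain the ratio $1+o(1)$ in nearly-linear time. We also show that for constant $p<1$ the problem is APX-hard, and Unique-Games-hard to approximate within any constant factor.

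## 1 Introduction

A vote tells us which of two candidates is better. A *quantitative relative judgment* also tells us by how much. Such judgments entered *social choice* as a way to choose societal tradeoffs [Conitzer et al., 2016; Zhang et al., 2019]. Xu et al. [2024] noticed that races and contests produce them too, and used them to predict rankings. Their rule, $\ell_p$ QRJA, selects the scores that minimize the weighted sum of the $p$-th powers of the errors on the judgments.

The main theorem of Xu et al. [2024] states that for constant $p\ge1$, this rule can be computed to high accuracy in time $m^{1+o(1)}$. The proof uses convex duality, so it stops at $p=1$. For $p<1$ they give no algorithm, and they show that the ratio $1+c/n^2$ is NP-hard to achieve. Yet small exponents are the ones that best resist gross errors. We are not aware of an approximation guarantee stated for them in the literature.

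In this paper, we remove the hypothesis $p\ge1$ and determine, up to a power of $\log n$, what its removal costs.

**Our Contributions.**

**(1)** For every constant $p\in(0,1)$, we approximate $\ell_p$ QRJA within $O((\log n)^{2(1-p)})$ in time $m\log^{O(1)}m$ (Section 4.1).

**(2)** We show that near-optimal solutions can still be found quickly below the convexity threshold. The ratio $1+\varepsilon$ is achievable in time $m(\varepsilon^{-1}\log m)^{O(1)}$ whenever $1-p\le c\,\varepsilon/\log(\varepsilon^{-1}\log m)$, for a constant $c>0$ (Section 4.2).

**(3)** In polynomial time, we improve the ratio to $O((\log n)^{\min\{1/2,\,1-p\}})$ (Section 4.3).

**(4)** We raise the hardness factor from $1+c/n^2$ to $1+c$, and to every constant under the Unique Games Conjecture (Section 4.4). A proof of that conjecture was recently announced [OpenAI, 2026]. Given the conjecture, a constant exponent admits a constant-factor approximation exactly when $p\ge1$, unless P = NP.

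## 2 Motivating Examples

Two examples show why one may want $p<1$, and why the convex solver is no substitute.

**Example 1.** Alice beats Bob in five races, by $5$, $5$, $20$, $40$ and $60$ minutes. Bob had a different mishap in each of the last three. The $\ell_2$ rule estimates the gap as $26$ minutes, and the $\ell_1$ rule as $20$. The $\ell_{1/2}$ rule returns $5$, the only margin on which two races agree.

**Example 2.** Take candidates $0,\dots,k$. For each $i\ge1$, a judgment of weight $1$ says that $i$ and $i-1$ are equal. A judgment of weight $1/k$ says that $i$ is better than $i-1$ by $1$. One more judgment, of weight $1$, says that $k$ is better than $0$ by $k$. Up to a shift, the only $\ell_1$ optimum is $x_i=i$, and its $\ell_p$ loss is $k$. Equal scores have $\ell_p$ loss $1+k^p$. So the $\ell_1$ optimum can be off by a factor $\Omega(m^{1-p})$.

The $\ell_1$ rule cannot tell many small errors from one large error. Our algorithms therefore treat each order of magnitude separately. At each scale they set aside a few judgments, after which the $\ell_1$ loss becomes a reliable guide.

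## 3 Problem Formulation

We use the model of Xu et al. [2024].

**Definition 1 ($\ell_p$ QRJA).** The input is a set $N=\{1,\dots,n\}$ of candidates and a collection $E$ of $m$ judgments. A judgment $e=(a_e,b_e,y_e)$ has a weight $w_e>0$ and asserts that $a_e$ is better than $b_e$ by $y_e\in\mathbb R$. For $x\in\mathbb R^n$, put $\nabla_ex=x_{a_e}-x_{b_e}$ and call $r_e(x)=\nabla_ex-y_e$ the *residual* of $e$. The task is to minimize
$$L(x)=\sum_{e\in E}w_e|r_e(x)|^p .$$

From now on $0<p<1$ and $\eta=1-p$. We often use $|s+t|^p\le|s|^p+|t|^p$. Fix a minimizer $x^*$, and write $\mathrm{OPT}=L(x^*)$ and $r_e^*=r_e(x^*)$. We regard the judgments as edges of a multigraph, and write $w(F)$ for the weight of $F\subseteq E$.

As in Xu et al. [2024], the weights and their reciprocals are polynomially bounded in $m$. We count arithmetic operations on reals. Logarithms are in base $2$, and $\tilde O$ hides powers of $\log m$. By duplicating judgments, we may assume that $m$ is large.

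**Normalization.** Scale the weights so that the smallest is $1$, and let $W=w(E)$. Translate $x$ so that $y_e=0$ on a spanning forest. If every $y_e$ is now $0$, we are done. Otherwise scale $y$ so that $\max_e|y_e|=Y:=(m^3W)^{1/p}$. Around some cycle, the residuals of every $x$ then have signed sum $Y$. Hence
$$m^3W=Y^p\le \mathrm{OPT}\le L(0)\le WY^p=m^{O(1)}.\tag{1}$$

**Random rounding.** For $z\in\mathbb R^n$ and $M>0$, let $[z]_M$ have coordinates $M\lfloor z_v/M+\theta\rfloor$, with one uniform $\theta\in[0,1)$ shared by all $v$. Then $\nabla_e[z]_M$ has mean $\nabla_ez$ and is supported on two consecutive multiples of $M$. A random variable $X$ with such a support never changes sign, so
$$\mathbb E|X|^p\le M^{-\eta}\,\mathbb E|X|=M^{-\eta}\,|\mathbb EX|.\tag{2}$$

**Losses at one scale.** Define the *circular loss* and the *truncated loss* by
$$C_M(x)=\sum_e w_e\operatorname{dist}(r_e(x),M\mathbb Z),\qquad T_D(x)=\sum_ew_e\min\{|r_e(x)|,D\}.$$
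Clearly $C_M\le T_M$. With $c_p=(1-2^{-p})^{-1}+(1-2^{-\eta})^{-1}$, every $\Lambda\ge1$ satisfies
$$\sum_{j\ge0}2^{-\eta j}\,T_{\Lambda2^j}(x^*)\le c_p\Lambda^{\eta}\,\mathrm{OPT}.\tag{3}$$
To see this, split the contribution of each $e$ at $2^j=|r_e^*|/\Lambda$ and sum the two geometric series.

## 4 Theoretical Aspects of $\ell_p$ QRJA When $p<1$

Sections 4.1 and 4.2 prove the two parts of our main theorem. Section 4.3 spends more time for a better ratio, and Section 4.4 gives the lower bounds. Except in Theorem 1(b) and its proof, hidden constants may depend on $p$.

### 4.1 $\ell_p$ QRJA in Nearly-Linear Time When $p<1$

**Theorem 1.** *There are randomized algorithms for $\ell_p$ QRJA that achieve the following with high probability.*

*(a) For every constant $p\in(0,1)$, the ratio $O((\log n)^{2(1-p)})$ in time $\tilde O(m)$.*

*(b) For all $p\in[0.9,1)$ and $\varepsilon\in[1/m,1]$, the ratio $(1+\varepsilon)(\varepsilon^{-1}\log m)^{O(1-p)}$ in time $m(\varepsilon^{-1}\log m)^{O(1)}$. Here the hidden constants do not depend on $p$ or $\varepsilon$.*

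**Proof of Theorem 1(a):** Let $J=\lceil\eta^{-1}\log(4Y)\rceil=O(\log m)$. We will compute vectors $x^0,\dots,x^{J-1}$ with
$$\sum_{j<J}2^{-\eta j}C_{2^j}(x^j)=O(\Lambda^\eta)\,\mathrm{OPT},\tag{4}$$
where $\Lambda=O(\log^2n)$ is the parameter of Lemma 2 below. Lemma 1 below merges them into one vector of expected loss $O(\Lambda^\eta)\,\mathrm{OPT}$. We return the best of $O(\log m)$ independent merges.

Start from $E_J=E$ and $x^J=0$. For $j=J-1,\dots,0$, apply Lemma 2 to $(E_{j+1},x^{j+1})$ with $D=\Lambda2^j$, and call the result $(E_j,x^j)$. Writing $A_j=\sum_{e\in E_j}w_e|r_e(x^j)|$, the lemma gives
$$A_j\le \tfrac14A_{j+1}+3T_{\Lambda2^j}(x^*),\qquad w(E_{j+1}\setminus E_j)\le 2^{-j}A_{j+1}.$$

Let $Q=\sum_{j=0}^J2^{-\eta j}A_j$. Its last term is at most $2^{-\eta J}WY\le W$. The first inequality and (3) give $Q\le W+Q/2+3c_p\Lambda^\eta\,\mathrm{OPT}$. Thus $Q=O(\Lambda^\eta)\,\mathrm{OPT}$.

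A judgment outside $E_j$ contributes at most $2^jw_e$ to $C_{2^j}(x^j)$. So the left side of (4) is at most
$$Q+\sum_{i<J}w(E_{i+1}\setminus E_i)\sum_{j\le i}2^{pj}\le Q+c_p\sum_{i<J}2^{-\eta i}A_{i+1}\le(1+2c_p)Q. \qquad\blacksquare$$

The first lemma says that the scales can be solved independently. The vectors $x^j$ need not be consistent with each other in any way.

**Lemma 1.** *Let $J$ be as above. Given any $x^0,\dots,x^{J-1}\in\mathbb R^n$, we can sample in time $O(nJ)$ a vector $x$ with*
$$\mathbb E\,L(x)\le4W+3\sum_{j<J}2^{-\eta j}C_{2^j}(x^j).$$

**Proof of Lemma 1:** Set $u^J=x^J=0$. For $j=J-1,\dots,0$, set
$$u^j=x^j+[u^{j+1}-x^j]_{2^j},$$
with fresh randomness each time. Output $x=u^0$.

Fix $e$. Let $d_j\in(-2^{j-1},2^{j-1}]$ be congruent to $r_e(x^j)$ modulo $2^j$. These numbers are not random. We have $r_e(u^j)=d_j+k_j$ with $k_j\in2^j\mathbb Z$, and $k_J=0$ because $2^J\ge4Y$.

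Condition on $u^{j+1}$. Then $r_e(u^j)$ has mean $r_e(u^{j+1})$ and is supported on two values that differ by $2^j$. So $k_j-k_{j+1}$ is supported on two consecutive multiples of $2^j$, and its mean is $d_{j+1}-d_j$. By (2),
$$\mathbb E|k_j-k_{j+1}|^p\le2^{-\eta j}(|d_j|+|d_{j+1}|).$$
Since $r_e(u^0)=d_0+\sum_{j<J}(k_j-k_{j+1})$, it follows that
$$\mathbb E|r_e(u^0)|^p\le1+3\sum_{j\le J}2^{-\eta j}|d_j|.$$
Finally, $2^{-\eta J}|d_J|\le2^{-\eta J}Y\le1$. Multiply by $w_e$ and sum over $e$. $\blacksquare$

**Lemma 2.** *There is $\Lambda=O(\log^2n)$ with the following property. Let $F\subseteq E$, $x\in\mathbb R^n$, $D>0$ and $A=\sum_{e\in F}w_e|r_e(x)|$. In time $\tilde O(m)$ we can find, with high probability, $F'\subseteq F$ and $x'$ such that*
$$w(F\setminus F')\le\frac{\Lambda A}{D},\qquad\sum_{e\in F'}w_e|r_e(x')|\le\frac A4+3T_D(x^*).$$

The proof uses two tools. Both follow from known techniques, and we prove them in Appendix A. The first is a form of expander decomposition: on each cluster, any function that varies little across edges is mostly confined to a short interval.

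**Lemma 3.** *Let $F\subseteq E$, $\mu\in\mathbb R^n_{\ge0}$, $\phi>0$ and $\delta\in[m^{-3},1/2]$. In time $m(\delta^{-1}\log m)^{O(1)}$ we can partition $N$ into clusters so that the following holds with high probability. Here $F'$ consists of the judgments of $F$ that lie inside clusters.*

*(i) $w(F\setminus F')\le\beta\phi\,\mu(N)$, where $\beta=O(\log^2(n/\delta))$.*

*(ii) For every $z\in\mathbb R^n$ and $D>0$, each cluster $S$ has a closed interval $I_S$ of length $D$ such that the outliers, meaning the $v\in S$ with $z_v\notin I_S$, have total $\mu$-measure over all clusters at most*
$$\delta\mu(N)+\frac1{\phi D}\sum_{e\in F'}w_e\min\{|\nabla_ez|,D\}.$$

**Lemma 4.** *Let $F\subseteq E$, $J=O(\log m)$ and $\alpha_0,\dots,\alpha_J>0$. For $h=(h^0,\dots,h^J)\in(\mathbb R^n)^{J+1}$, put*
$$\|h\|=\sum_j\alpha_j\sum_{e\in F}w_e|\nabla_eh^j|.$$
*Let $\Phi(h)=\|Kh+b\|_1$, where $K$ has $\tilde O(m)$ rows and nonzero entries, and $\|Kh\|_1\le\|h\|$ for all $h$. Given $R>0$ and $\xi\in[m^{-O(1)},1]$, we can find in time $\tilde O(m/\xi)$, with high probability, an $h$ with*
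$$\Phi(h)\le\min_{\|h'\|\le R}\Phi(h')+\xi R.$$

To *clip* $z$ is to move each $z_v$ to the nearest point of its cluster's interval. For $e$ inside a cluster, clipping multiplies $\nabla_ez$ by a factor in $[0,1]$. The factor is $1$ if neither endpoint is an outlier.

**Proof of Lemma 2:** We may assume $A>0$. Discard the judgments with $|r_e(x)|>D$; their weight is at most $A/D$. Let $\mu_v$ be the sum of $w_e|r_e(x)|$ over the remaining judgments of $F$ at $v$, so that $\mu(N)\le2A$. Apply Lemma 3 to the remaining judgments with $\delta=1/16$ and $\phi=16/D$. This gives $F'$, and the first claim holds with $\Lambda=1+32\beta$.

For the analysis, take $z=x^*-x$. Since $\min\{|\nabla_ez|,D\}\le\min\{|r_e^*|,D\}+|r_e(x)|$, the outliers have measure at most $(3A+T_D(x^*))/16$.

Let $z'$ be the clipped vector. For $e\in F'$, the residual $r_e(x+z')$ lies between $r_e(x)$ and $r_e^*$, and its absolute value is at most $2D$. It equals $r_e^*$ unless $e$ touches an outlier. Therefore
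$$|r_e(x+z')|\le2\min\{|r_e^*|,D\}+|r_e(x)|\cdot\mathbf 1[e\text{ touches an outlier}].$$
So $\Phi(h)=\sum_{e\in F'}w_e|r_e(x+h)|$ has minimum at most $3T_D(x^*)+3A/16$.

A minimizer satisfies $\sum_{e\in F'}w_e|\nabla_eh|\le\Phi(h)+\Phi(0)\le2A$. Lemma 4 with $J=0$, $\alpha_0=1$, $R=2A$ and $\xi=1/32$ thus finds an $h$ within $A/16$ of the minimum. Take $x'=x+h$. $\blacksquare$

### 4.2 Near-Optimal Solutions When $p$ Is Close to 1

Treating the scales independently loses a factor that grows as $p\to1$. To avoid this loss, we optimize all scales together in a single convex program.

**Proof of Theorem 1(b):** Put
$$\delta=\frac{\varepsilon^2}{\log^4m},\qquad\Lambda=\delta^{-4},\qquad\rho=\frac{(2\Lambda)^\eta}{p}.$$
Since $1/p\le e^{2\eta}$, we have $\rho=(\varepsilon^{-1}\log m)^{O(\eta)}$.

Start from $x=0$. In each round, draw $O(\varepsilon^{-1}\log m)$ samples from Lemma 5 below, and keep the best among them and $x$. By Markov's inequality, with high probability a loss of $A$ is replaced by at most $(1+\varepsilon/8)\rho\,\mathrm{OPT}+\varepsilon A/4$. The fixed point of this recurrence is at most $(1+\varepsilon/2)\rho\,\mathrm{OPT}$. By (1), the loss is at most $(1+\varepsilon)\rho\,\mathrm{OPT}$ after $O(\log m)$ rounds. $\blacksquare$

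**Lemma 5.** *Let $A=L(x)\le L(0)$. In time $m(\varepsilon^{-1}\log m)^{O(1)}$ we can construct, with high probability, a distribution over vectors $x'$ with $\mathbb E\,L(x')\le\rho\,\mathrm{OPT}+\varepsilon A/8$. It can be sampled in time $\tilde O(m)$.*

**Proof of Lemma 5:** Write $r_e=r_e(x)$. In this proof, $J=\lceil\log(2A^{1/p})\rceil=O(\log m)$ and $D_j=\Lambda2^j$.

*Assigning a scale to each judgment.* Let $\mu_v=\sum_{e\ni v}w_e|r_e|^p$, so that $\mu(N)\le2A$. Set $E_J=E$. For $j=J-1,\dots,0$, apply Lemma 3 to $E_{j+1}$ with $\mu$, $\delta$ and $\phi=1/(\delta D_j^p)$. Let $E_j$ be the judgments that it keeps. Since $\Lambda^p\ge\delta^{-3}$,
$$w(E_{j+1}\setminus E_j)\le2\beta\delta^2A\,2^{-pj}.$$

Let $i(e)$ be the least $i\in\{0,\dots,J\}$ with $e\in E_i$ and $2^i\ge\delta^2|r_e|$, and put $s_e=2^{i(e)}$. For each $e$, either $s_e=1$, or $s_e<2\delta^2|r_e|$, or $e\in E_{i(e)}\setminus E_{i(e)-1}$. Using (1) and $J\beta=O(\log^3m)$, we get
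$$\sum_ew_es_e^p\le W+2\delta^{2p}A+4J\beta\delta^2A\le3\delta A.\tag{5}$$

*The convex program.* For $h=(h^0,\dots,h^J)$, define $\Phi(h)=\sum_ew_e\Phi_e(h)$, where
$$\Phi_e(h)=s_e^{-\eta}\Big|r_e+\sum_{j\le i(e)}\nabla_eh^j\Big|+\sum_{j>i(e)}2^{-\eta j}|\nabla_eh^j| .$$

Given $h$, we sample $x'=x+\sum_j[h^j]_{2^j}$. Fix $e$, and let $t$ be the first absolute value in $\Phi_e(h)$. Rounding changes $t$ by at most $2s_e$, and
$$(t+2s_e)^p\le s_e^{-\eta}(t+2s_e).$$
For each $j>i(e)$, we apply (2) to $\nabla_e[h^j]_{2^j}$. Together with (5), this gives
$$\mathbb E\,L(x')\le\Phi(h)+6\delta A.\tag{6}$$

*The program has a good solution.* Let $z^J=x^*-x$. For $j=J-1,\dots,0$, form $z^j$ as follows. Clip $z^{j+1}$ on the level-$j$ clusters, using the intervals of length $D_j$ from Lemma 3(ii). Then subtract, on each cluster, the left endpoint of its interval. Two properties hold.

- We have $|\nabla_ez^j|\le D_j$ for all $e\in E$ and all $j$. For $j=J$, this follows from $|r_e|,|r_e^*|\le A^{1/p}$.
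- For $j<J$ and $e\in E_j$, the number $\nabla_ez^j$ is $\nabla_ez^{j+1}$ times a factor in $[0,1]$.

By the second property, $\sum_{e\in E_j}w_e|\nabla_ez^{j+1}|^p\le\mathrm{OPT}+A\le2A$. Also $\min\{|t|,D\}\le D^\eta|t|^p$. So the outliers at each level have measure at most $4\delta A$.

Call $e$ *bad* if one of its endpoints is an outlier at some level. Then
$$\sum_{e\text{ bad}}w_e|r_e|^p\le4J\delta A.$$

Define $\bar h^0=z^0$ and $\bar h^j=z^j-z^{j-1}$ for $j\ge1$. Fix $e$, and write $i=i(e)$ and $g_j=|\nabla_ez^j|$.

If $e$ is not bad, then $\nabla_ez^j=r_e^*-r_e$ for all $j\ge i$. In particular $|r_e^*|\le|r_e|+D_i\le2\Lambda s_e$. Hence
$$\Phi_e(\bar h)=s_e^{-\eta}|r_e^*|\le\rho|r_e^*|^p.$$

For any $e$, we have $g_i\le\dots\le g_J$, and $|\nabla_e\bar h^j|=g_j-g_{j-1}$ for $j>i$. Moreover, $2^{-\eta j}\le\Lambda^\eta t^{-\eta}$ whenever $0<t\le g_j$. Therefore
$$\begin{aligned}\Phi_e(\bar h)&\le s_e^{-\eta}|r_e|+2^{-\eta i}g_i+\sum_{j>i}2^{-\eta j}(g_j-g_{j-1})\\&\le\delta^{-2\eta}|r_e|^p+\Lambda^\eta\int_0^{g_J}t^{-\eta}\,dt\\&\le\rho|r_e^*|^p+2\rho|r_e|^p.\end{aligned}$$
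We use this bound for the bad judgments. Since $\eta\le0.1$, we have $\rho\le2\delta^{-1/2}$, and so
$$\Phi(\bar h)\le\rho\,\mathrm{OPT}+16J\sqrt\delta\,A.\tag{7}$$

*Solving the program.* We apply Lemma 4 with $F=E$ and $\alpha_j=2^{-\eta j}$. Its condition on $K$ holds because $s_e^{-\eta}\le2^{-\eta j}$ for $j\le i(e)$.

It remains to bound $\|\bar h\|$. The terms with $j>i(e)$ total at most $\Phi(\bar h)\le\Lambda A$. For the other terms, use $|\nabla_e\bar h^j|\le2D_j$. They total at most $5\Lambda\sum_ew_es_e^p\le\Lambda A$.

So we may take $R=2\Lambda A$ and $\xi=\delta/(2\Lambda)$, and obtain $h$ with $\Phi(h)\le\Phi(\bar h)+\delta A$. By (6) and (7),
$$\mathbb E\,L(x')\le\rho\,\mathrm{OPT}+(16J\sqrt\delta+7\delta)A\le\rho\,\mathrm{OPT}+\varepsilon A/8$$
for large $m$. $\blacksquare$

### 4.3 A Better Ratio in Polynomial Time

Lemma 1 accepts any method for the circular losses. A semidefinite relaxation gives a stronger one.

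**Theorem 2.** *For every constant $p\in(0,1)$, $\ell_p$ QRJA can be approximated within $O((\log n)^{\min\{1/2,\,1-p\}})$ in randomized polynomial time.*

**Proof of Theorem 2:** For each $j<J$, with $J$ as in Lemma 1, obtain $x^j$ from Lemma 6 below with $M=2^j$. Use part (i) if $p\ge1/2$, and part (ii) otherwise. Merge the vectors by Lemma 1. By (1) and (3), the expected loss is $O((\log n)^{\eta})\,\mathrm{OPT}$ in the first case and $O(\sqrt{\log n})\,\mathrm{OPT}$ in the second. Repeat $O(\log m)$ times and keep the best vector. $\blacksquare$

**Lemma 6.** *Let $1\le M\le m^{O(1)}$ and $\Lambda=\lceil\log n\rceil$. For each of the following bounds, a vector $x$ satisfying it can be sampled in expected polynomial time.*

*(i) $\mathbb E\,C_M(x)=O(1)\cdot(T_{\Lambda M}(x^*)+1)$.*

*(ii) $\mathbb E\,C_M(x)=O(\sqrt{\log n})\cdot(T_M(x^*)+1)$.*

We prove Lemma 6 in Appendix A.3.

### 4.4 Hardness of Approximating $\ell_p$ QRJA When $p<1$

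We now show that the ratio for constant $p<1$ must be unbounded. The reduction starts from difference equations over a cyclic group.

**Definition 2 (Min-2Lin($k$)).** The input is a list of equations $\sigma_{a_e}-\sigma_{b_e}=c_e$ over $\mathbb Z_k$, with positive integer weights $\omega_e$. The task is to find an assignment $\sigma$ that minimizes the weight of the violated equations.

**Reduction from Min-2Lin($k$) to $\ell_p$ QRJA.** Let $U\ge1$ be an upper bound on the optimum. Let $\sigma$ be a current assignment, which violates weight $B>0$. Let $\pi_v$ be the weight of the violated equations with $a_e=v$, so that $\sum_v\pi_v=B$.

Create a candidate $(v,i)$ for each variable $v$ and each $i\in\mathbb Z_k$. For every $i\in\mathbb Z_k$, add these judgments:

- $((a_e,i),(b_e,i+c_e),0)$ with weight $\omega_e$, for each equation $e$.
- $((v,i+1),(v,i),1)$ with weight $kU\pi_v/B$, for each variable $v$ with $\pi_v>0$.

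In Appendix A.4 we show that an approximate solution of this instance yields an assignment that violates weight at most $(B+k^2U)/2$. Iterating gives parts (b) and (c) of the next theorem.

**Theorem 3.** *Fix $p\in(0,1)$.*

*(a) For some constant $c>0$, approximating $\ell_p$ QRJA within $1+c$ is NP-hard.*

*(b) Let $k$ be a prime with $k^{1-p}\ge8\alpha$. Polynomially many calls to an $\alpha$-approximation for $\ell_p$ QRJA on $kn$ candidates give a $4k^2$-approximation for Min-2Lin($k$) on $n$ variables.*

*(c) Under the Unique Games Conjecture, $\ell_p$ QRJA has no polynomial-time constant-factor approximation unless P = NP.*

Part (b) also gives evidence that the exponent of $\log n$ should be proportional to $1-p$. A ratio $O((\log n)^{a(1-p)})$ with $0<a<1/4$ would give the ratio $O(\log^{2a}n)$ for Min-2Lin($k$) with a prime $k=\Theta(\log^an)$. This would improve on the bound $O(\sqrt{\log n\log k})$ of Chlamtáč et al. [2006].

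## 5 Related Work

**Convex losses.** Zhang et al. [2019] reduced $\ell_1$ QRJA to minimum-cost flow. Xu et al. [2024] handled all $p\ge1$ with the algorithm of Chen et al. [2022]. A recent preprint gives nearly-linear time for minimum-cost flow [arXiv:2612.21496]. These results all need convexity, and we do not improve their running times for $p\ge1$.

**Trees and unique games.** An $O(\log n)$ ratio for $p<1$ can be read off the tree embeddings of Räcke [2008], by summing the judgments along the paths of a random tree and using subadditivity. That bound does not improve as $p\to1$, and Theorem 2 beats it for every $p$. Our proof of Lemma 6(i) follows the low-diameter approach of Gupta and Talwar [2006]. Lemma 6(ii) follows the volume-reduction scheme of Agarwal et al. [2005] for Min-UnCut. The reduction in Section 4.4 starts from the standard label-extended graph of a unique game.

**Synchronization and phase unwrapping.** The $\ell_p$ objective with small $p$ has long been minimized heuristically in phase unwrapping [Ghiglia and Romero, 1996]. Combining phases across a sequence of moduli, as in Lemma 1, is in the spirit of temporal phase unwrapping [Huntley and Saldner, 1993]. Minimizing $C_M$ is a form of angular synchronization. Makarychev and Newman [2011] studied its maximization version by semidefinite programming. Rounding by a threshold on vector length appears in Bandeira et al. [2013].

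**Graph decompositions.** Lemma 3 is a weak expander decomposition built from the cut-matching game of Orecchia et al. [2008], with fake edges as in Chuzhoy et al. [2020]. Agassy et al. [2025] obtain a strong decomposition for general vertex measures with the same $\log^2n$ loss. Lemma 4 uses the preconditioning idea of Sherman [2013]. Restricting labels to a window is familiar from truncated-metric labeling [Gupta and Tardos, 2000].

## 6 Conclusion

Fast algorithms for $\ell_p$ QRJA do not end at $p=1$. Nearly-linear time gives a near-optimal solution just below that threshold, and the ratio $(\log n)^{O(1-p)}$ for every constant $p<1$. Our upper and lower bounds do not match: the true ratio lies between $\omega(1)$, under the Unique Games Conjecture, and $O((\log n)^{\min\{1/2,1-p\}})$. It also remains open whether the latter ratio is achievable in nearly-linear time. Our running times hide large powers of $\log m$, and we have not tested the algorithms on data.

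## A Missing Proofs in Section 4

### A.1 Proof of Lemma 3

We use two known results.

- **The cut-matching game** [Orecchia et al., 2008]. There are a constant $C_0$ and a randomized strategy with the following property, for every even $t\ge2$. In each of at most $C_0\log^2t$ rounds, the strategy spends nearly-linear time, names a bisection of $t$ tokens, and receives a perfect matching across it. However the matchings are chosen, with probability at least $1/2$ every set $X$ of at most $t/2$ tokens ends with at least $|X|\log t/C_0$ matching edges leaving it.
- **Approximate maximum flow** [Peng, 2016, Theorem 3.3]. In an undirected graph with polynomially bounded capacities, a flow and a cut whose values are within a factor $1+\zeta$ can be found in time $\tilde O(m\zeta^{-3})$. If the capacities are integers, the flow can be made integral in nearly-linear time without lowering its value [Kang and Payor, 2015]. The first and last edges of each path in a path decomposition can also be listed in nearly-linear time [Sherman, 2009, Lemma 3.7].

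**Setup.** If $\mu(N)=0$, use a single cluster. Otherwise merge parallel judgments, leaving $m'\le n^2$ edges. For a large constant $C_1$, put
$$T=\lceil C_1(n+m')\delta^{-1}\log(n/\delta)\rceil,\qquad\tau=\frac{\mu(N)}T,\qquad\gamma=2C_0^2\log T,\qquad\zeta=\frac\delta{4\gamma}.$$
Then $\tau(\gamma m'+2n)\le\delta\mu(N)/2$. Place $2\lfloor\mu_v/(2\tau)\rfloor$ tokens on each $v$, which is at most $T$ tokens in all. Give each edge the capacity $c_e=\min\{\lceil w_e/(\gamma\phi\tau)\rceil,T\}$.

**The algorithm.** Begin with the single cluster $N$. A cluster without tokens is final. On a cluster $S$ with $t\ge2$ tokens, play $\Theta(\log m)$ independent games.

In each round, attach a source to one half of the tokens and a sink to the other half, with one unit-capacity edge per token. Compute an integral flow and a cut within a factor $1+\zeta$, in the graph induced on $S$. There are two cases.

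- The flow has value at least $(1/2-2\zeta)t$. Match the tokens joined by flow paths, and complete the matching with at most $2\zeta t$ fake pairs.
- The flow is smaller. Then the cut has capacity below $(1/2-\zeta)t$. Let $c$ be the part of this capacity that comes from graph edges. The source side contains more than $\zeta t+c$ source tokens, and the sink side contains more than $\zeta t+c$ sink tokens. Split $S$ along this cut and recurse on both sides.

If all games finish without a split, then $S$ is final. With high probability, every final cluster with tokens had a game that achieved the expansion guarantee. The recursion has depth $O(\zeta^{-1}\log T)$, and clusters at the same depth are disjoint. This gives the running time.

**Part (i).** Charge the capacity $c$ of each split to the tokens on the side with fewer tokens. Each token is charged at most $1$, and at most $\log T$ times. No split cuts an edge of capacity $T$, so $w_e\le\gamma\phi\tau c_e$ on all cut edges. Their total weight is thus at most $\gamma\phi\mu(N)\log T$. Take $\beta=\gamma\log T$.

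**Part (ii).** Cut the real line into cells of length $D$ with a random shift, and place each $v$ in the cell containing $z_v$. For some shift, the judgments of $F'$ that join different cells have weight at most
$$Z:=\frac1D\sum_{e\in F'}w_e\min\{|\nabla_ez|,D\}.$$

For a final cluster $S$ with $t$ tokens, let $I_S$ be the closure of the cell that holds the most of them. Let $o_S$ count its tokens in other cells. Let $c_S$ be the capacity of its edges that join different cells.

Suppose $t\ge2$. In the successful game, at least $o_S\log t/(2C_0)$ matching edges join different cells. Each round supplies at most $c_S+2\zeta t$ such edges. So $o_S\le\gamma(c_S+2\zeta t)$.

Now $\sum_Sc_S\le Z/(\gamma\phi\tau)+m'$, and rounding to tokens lost measure at most $2\tau n$. The outliers therefore have measure at most
$$Z/\phi+\tau\gamma m'+2\gamma\zeta\mu(N)+2\tau n\le Z/\phi+\delta\mu(N).\qquad\blacksquare$$

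### A.2 Proof of Lemma 4

We again use two known results.

- **Congestion approximators** [Räcke et al., 2014; Peng, 2016, Corollary 3.4]. For a connected graph with polynomially bounded capacities $w$, one can compute in time $\tilde O(m)$, with high probability, a laminar family $\mathcal S$ of proper vertex subsets of depth $O(\log n)$ with the following property. Every zero-sum demand $d$ with $|d(S)|\le w(\partial S)$ for all $S\in\mathcal S$ can be routed with congestion $\kappa=O(\log^4n)$.
- **Box-simplex games** [Sherman, 2017; Jambulapati and Tian, 2023]. Suppose every column of a matrix $K'$ has $\ell_1$ norm at most $1$. Then $\min_{\|v\|_1\le R'}\|K'v+b\|_1$ can be solved to additive error $\xi'R'$. The time is $1/\xi'$ times the number of rows, columns and nonzero entries of $K'$, up to logarithmic factors.

Since $\|Kh\|_1\le\|h\|$, shifting any $h^j$ on a connected component of $(N,F)$ changes neither $\Phi$ nor $\|h\|$. So we may join the components by bridges of weight $1$ without changing the minimum in the lemma.

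On vectors modulo constants, the dual of the norm $\sum_ew_e|\nabla_eg|$ is the minimum congestion. The dual of the norm whose unit ball is the convex hull of the vectors $\pm\mathbf 1_S/w(\partial S)$ is $\max_S|d(S)|/w(\partial S)$. Dualizing the first result therefore shows that every $g$ equals, up to a constant,
$$\sum_{S\in\mathcal S}v_S\frac{\mathbf 1_S}{w(\partial S)}\qquad\text{with}\qquad\|v\|_1\le\kappa\sum_ew_e|\nabla_eg|.$$

Substitute $h^j=\sum_Sv_{j,S}\mathbf 1_S/(\alpha_jw(\partial S))$, and write $Kh=K'v$. Up to constants, every $h$ with $\|h\|\le R$ is represented by some $v$ with $\|v\|_1\le\kappa R$.

Each column of $K'$ is the image of an $h$ with $\|h\|\le1$, so its $\ell_1$ norm is at most $1$. Each vertex lies in $O(\log n)$ sets of $\mathcal S$, so $K'$ has $\tilde O(m)$ nonzero entries. Apply the second result with $R'=\kappa R$ and $\xi'=\xi/\kappa$. Keeping the best of $O(\log m)$ runs makes the failure probability polynomially small in $m$. $\blacksquare$

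### A.3 Proof of Lemma 6

Write $\|t\|=\operatorname{dist}(t,\mathbb Z)$, $\mathrm e(t)=\exp(2\pi it)$ and $\mathbb T_q=(\frac1q\mathbb Z)/\mathbb Z$. For even $q$, taking second differences of $\|t\|$ gives
$$\lambda_q:=-\operatorname*{avg}_{t\in\mathbb T_q}\|t\|\,\mathrm e(-t)=\frac1{q^2\sin^2(\pi/q)}>\frac1{10}.\tag{8}$$

Let $P=\Lambda M$ for part (i), and $P=M$ for part (ii). Let $s=4C_2n$ for a large integer constant $C_2$. Let $q\ge PW$ be a polynomially bounded multiple of $s$, and round each $y_e/P$ to the nearest $y_e'\in\mathbb T_q$.

We will choose angles $\theta_v\in[0,1)$ and output $x=P\theta$. Call $\|\theta_{a_e}-\theta_{b_e}-y_e'\|$ the *angular error* of $e$. The rounding of $y$ changes $C_M(x)$ by at most $1$.

**The relaxation.** Take unit vectors $X_{v,t}$ for $(v,t)\in N\times\mathbb T_q$, and let $d$ be one eighth of their squared distance. Require that $d$ satisfy the triangle inequality, and that $d((v,t),(v,t'))=\|t-t'\|$. Minimize
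$$V=\sum_ew_e\ell_e,\qquad\text{where}\qquad\ell_e=\operatorname*{avg}_{t\in\mathbb T_q}d\big((a_e,t),(b_e,t+y_e')\big).$$
This is a semidefinite program of polynomial size. As is customary, we treat it as solved exactly.

Let $\chi$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. For $\theta\in\mathbb T_q^n$, the functions $X_{v,t}=\chi(\theta_v+t+\cdot)\in L^2(\mathbb T_q)$ are feasible, and $\ell_e$ equals the angular error. Rounding $x^*/P$ to $\mathbb T_q$ thus shows that the optimum satisfies
$$PV\le T_P(x^*)+2.\tag{9}$$

**From Lipschitz functions to angles.** Let $f$ be a real function on $N\times\mathbb T_q$ that is $K$-Lipschitz for $d$. Put $F_v=\operatorname{avg}_tf(v,t)\,\mathrm e(-t)$. Then
$$|F_{a_e}-\mathrm e(y_e')F_{b_e}|\le K\ell_e.\tag{10}$$
In particular, $|F_{a_e}|$ and $|F_{b_e}|$ differ by at most $K\ell_e$.

Suppose both are at least $1/20$, and both endpoints receive the angle defined by $F_v=|F_v|\,\mathrm e(\theta_v)$. For $u,u'\ge1/20$ we have
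$$|u\,\mathrm e(t)-u'|\ge|\mathrm e(t)-1|/20\ge\|t\|/5.$$
So the angular error of $e$ is at most $5K\ell_e$.

**Part (i).** Give each judgment the length $\ell_e$. There is an efficiently samplable partition of $N$ in which each cluster lies within shortest-path distance $1/20$ of a center, and each $e$ is cut with probability $O(\ell_e\log n)$ [Călinescu et al., 2001].

On the cluster with center $c$, take the angles from the $1$-Lipschitz function $f=d(\cdot,(c,0))$. By (8), $|F_c|>1/10$. By (10), $|F_v|\ge1/20$ throughout the cluster.

An uncut judgment therefore contributes at most $5Pw_e\ell_e$ to the circular loss modulo $P$. Since $P$ is a multiple of $M$, the same bound holds modulo $M$. A cut judgment contributes at most $Mw_e$. The expected total is $O(P+M\log n)V=O(PV)$, and (9) completes the proof.

**Part (ii).** We use the structure theorem of Arora et al. [2009] and Lee [2005]. The form below follows from the statement in Sherman [2009, Theorem 2.2] and the triangle inequality.

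> For all $\sigma,\nu>0$ there is $\kappa>0$ with the following property. Let $X_1,\dots,X_H$, with $H\ge2$, be unit vectors whose squared distances satisfy the triangle inequality. For a standard Gaussian vector $g$, join $i$ and $j$ if $\frac18\|X_i-X_j\|_2^2\le\kappa/\sqrt{\log H}$ and $|\langle g,X_i-X_j\rangle|\ge\sigma$. Then the maximum matching of this graph has expected size at most $\nu H$.

*A Lipschitz approximation to the Gaussian projection.* Put $G(v,t)=\langle g,X_{v,t}\rangle$. Take any list of $H$ points of $N\times\mathbb T_q$, with repetitions allowed and $2\le H\le2ns$. Delete the points covered by a maximal matching of the graph above, and those with $|G|>B$. Call the remaining set $\Gamma$. With $K=2B\kappa^{-1}\sqrt{\log(2ns)}$, define on all of $N\times\mathbb T_q$
$$f(\xi)=\min\Big\{B,\ \min_{\xi'\in\Gamma}\big(G(\xi')+K\,d(\xi,\xi')\big)\Big\}.$$
This function is $K$-Lipschitz, and $|f|\le B$.

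Any two points of $\Gamma$ either have $G$-values within $\sigma$, or are at distance more than $2B/K$. Hence $|f-G|\le\sigma$ on $\Gamma$. So the expected average of $|f-G|$ over the list is at most
$$\sigma+4B\nu+2\,\mathbb E\big[|Z|\,\mathbf 1_{|Z|>B}\big],$$
where $Z$ is standard normal. Choose the constant $B$, and then $\sigma$ and $\nu$, to make this at most $1/160$. Then choose $C_2$ so that $(K+2\pi B)/s\le1/20$. Note that $K=O(\sqrt{\log n})$.

*One round.* Let $U$ be the set of candidates that have no angle yet. Let $\operatorname{vol}(U)$ be the sum of $w_e\ell_e$ over the judgments inside $U$, and suppose it is positive. Let $\psi$ be the distribution of a random endpoint of one such judgment, chosen with probability proportional to $w_e\ell_e$.

Construct $f$ from the list that contains $\lceil n\psi_v\rceil$ copies of $(v,t)$ for all $v\in U$ and $t\in\mathbb T_s$. Then
$$\mathbb E\sum_v\psi_v\operatorname*{avg}_{t\in\mathbb T_s}|f(v,t)-G(v,t)|\le\frac1{80}.$$
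So the inner average exceeds $1/20$ on expected $\psi$-measure at most $1/4$.

Since $\langle X_{v,t},X_{v,t'}\rangle=1-4\|t-t'\|$, the variable $\operatorname{avg}_{t\in\mathbb T_s}G(v,t)\cos2\pi t$ is a centered Gaussian of variance $2\lambda_s>1/5$. Its absolute value is at least $1/5$ with probability at least $1/2$.

The map $t\mapsto f(v,t)\cos2\pi t$ is $(K+2\pi B)$-Lipschitz. So its average over $\mathbb T_s$ is within $1/20$ of its average over $\mathbb T_q$, which is $\operatorname{Re}F_v$. Combining the three estimates, $|F_v|\ge1/10$ on expected $\psi$-measure at least $1/4$.

Draw a threshold uniformly from $[1/20,1/10]$. Every $v\in U$ with $|F_v|$ at least the threshold receives the angle of $F_v$ and leaves $U$. If both endpoints of a judgment leave, its angular error is at most $5K\ell_e$. Exactly one endpoint leaves with probability at most $20K\ell_e$, and then the error is at most $1/2$, whatever happens later.

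The round thus incurs expected weighted error at most $15K\operatorname{vol}(U)$. It leaves expected volume at most $\frac34\operatorname{vol}(U)$.

*All rounds.* Start from $U=N$ and repeat until the volume is zero. Each round removes a candidate with probability at least $1/4$, so the expected number of rounds is $O(n)$. The expected weighted error sums to at most $60KV$.

Once the volume is zero, use on each remaining component the function from part (i), with any center in that component. By (10), this causes no further error. Hence $\mathbb E\,C_M(x)\le60KPV+1$, and (9) completes the proof. $\blacksquare$

### A.4 Proof of Theorem 3

**Part (a).** We use the Max-Cut gadget of Xu et al. [2024], with smaller weights and on cubic graphs. Given a cubic graph on $n$ vertices, add two candidates $s$ and $t$. Put $w_2=6/(1-2^{-\eta})$ and use these judgments:

- $(t,s,1)$ with weight $nw_2$.
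- $(s,u,0)$ and $(t,u,0)$ with weight $w_2$, for each vertex $u$.
- $(u,v,1)$ and $(v,u,1)$ with weight $1$, for each edge $uv$.

Take any solution and shift it so that $x_s=0$. Moving $x_t$ a distance $d$ to $1$ saves $nw_2d^p$ on the first judgment and costs at most that much on the others.

Next move each $x_u$ a distance $d$ to the nearer of $0$ and $1$. This costs at most $6d^p$ on the edge judgments. If $x_u\notin[0,1]$, it saves at least $w_2d^p$. Otherwise $d\le1/2$, and it saves
$$w_2\big(d^p+(1-d)^p-1\big)\ge w_2(d^p-d)\ge6d^p.$$

So every solution can be turned into a cut without increasing its loss. A cut of size $z$ has loss $n(w_2+3)-(2-2^p)z$, which is $O(n)$. Max-Cut on cubic graphs is APX-hard [Alimonti and Kann, 2000], and its optimum is at least $3n/4$. It is therefore NP-hard to approximate within an additive $c'n$ for some $c'>0$, and the claim follows.

**Part (b).** Consider the instance of Section 4.4, and let $\sigma^*$ be an optimal assignment. Set $x_{v,i}=(\sigma_v^*+i)\bmod k\in\{0,\dots,k-1\}$.

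The judgments of a satisfied equation cost nothing, and those of a violated equation cost at most $\omega_ek^{1+p}$. Each variable's cycle has a single nonzero residual, equal to $-k$, so the cycles cost $k^{1+p}U$ in total. An $\alpha$-approximation therefore returns $x$ with
$$L(x)\le2\alpha k^{1+p}U\le k^2U/4.$$

Call $v$ *flat* if $\max_ix_{v,i}-\min_ix_{v,i}<1/2$. All $k$ residuals on the cycle of a flat variable exceed $1/2$ in absolute value, so that cycle costs at least $k^2U\pi_v/(2B)$. Hence the flat variables have total $\pi$-weight at most $B/2$.

For a uniform $\theta\in[0,1)$, give each $v$ the *pattern* $P_v(i)=\lfloor2x_{v,i}+\theta\rfloor$. Only flat variables can have a constant pattern. Call an equation *matched* if $P_{a_e}(i)=P_{b_e}(i+c_e)$ for all $i$.

A residual $r$ breaks one of these equalities with probability $\min\{1,2|r|\}\le2|r|^p$. So for some $\theta$, the unmatched equations have weight at most $2L(x)\le k^2U/2$. We find such a $\theta$ by trying all breakpoints.

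Now define a new assignment $\sigma'$. If $P_v$ is constant, keep $\sigma_v'=\sigma_v$. Otherwise the $k$ rotations of $P_v$ are distinct, because $k$ is prime. Let $\sigma_v'$ be the unique $s\in\mathbb Z_k$ for which $i\mapsto P_v(i-s)$ is lexicographically smallest.

For a matched equation, there are two cases.

- Both patterns are nonconstant. Then $P_{a_e}(i-s)=P_{b_e}(i-(s-c_e))$ for all $i$ and $s$, so $\sigma'$ satisfies the equation.
- Both patterns are constant. Then $a_e$ is flat, and $\sigma'$ violates the equation only if $\sigma$ did. Such violated equations have weight at most $B/2$.

Thus $\sigma'$ violates weight at most $(B+k^2U)/2$. After $O(\log\sum_e\omega_e)$ iterations, the violated weight is at most $2k^2U$.

An optimum of zero is detected by propagation along a spanning forest. Otherwise we try every power of two up to $2\sum_e\omega_e$ as $U$, and keep the best assignment. One of these values lies between the optimum and twice the optimum, which gives the ratio $4k^2$.

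**Part (c).** Khot et al. [2007], using Mossel et al. [2010], prove the following under the Unique Games Conjecture. Fix $k\ge2$, $\vartheta\in(0,1)$ and $\epsilon>0$. For weighted equations of the form $\sigma_a-\sigma_b=c$ over $\mathbb Z_k$, it is NP-hard to distinguish between two cases:

- Some assignment violates at most a $\vartheta+\epsilon$ fraction of the weight.
- Every assignment violates at least a $k\Pr[Z\le t<Z']-\epsilon$ fraction.

Here $Z$ and $Z'$ are standard Gaussians with correlation $1-\vartheta$, and $\Pr[Z\le t]=1/k$.

For fixed $k$, we have $\Pr[Z\le t<Z']=\Omega(\sqrt\vartheta)$ as $\vartheta\to0$. Taking $\epsilon=\vartheta$ small shows that Min-2Lin($k$) is NP-hard to approximate within any constant. Given a constant $\alpha$, fix a prime $k\ge(8\alpha)^{1/(1-p)}$ and apply part (b). $\blacksquare$
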